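# The exact value of decentralized design with state forecast sets, and a convex hierarchy that reaches it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of constrained uncertain systems can be controlled by letting each agent announce to its neighbors a set that contains its future states. Darivianakis, Georghiou and Lygeros showed that this design is a conservative approximation of centralized design, and that it becomes convex when the sets are scaled and translated copies of a fixed shape. We determine what is lost in both steps. Under strict feasibility and a rank condition, which one extra scalar state per agent always ensures, the optimum over all compact sets and all causal policies equals the value of an explicit convex problem, on every network. We then embed the fixed-shape program in a hierarchy of convex programs that couple only neighbors and reach this value after finitely many levels. If the fixed-shape program has a solution with relative margin $\sigma$, level $r$ leaves at most a fraction $1/(1+\sigma(r+1))$ of that solution's optimality gap, whatever the graph and the horizon. This rate is sharp. For affine policies and bounded degree it gives an approximation scheme with running time $2^{O(1/\varepsilon)}$ times a polynomial, and this exponent is optimal under Gap-ETH.

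## 1 Introduction

Power grids, building districts and supply chains consist of many constrained systems that disturb one another. A single controller for such a network is often too large to compute, and it needs data that the participants would rather keep private. One therefore looks for designs in which each system deals only with its neighbors, and asks how much performance they give up.

Decentralized synthesis is convex under partial nestedness [3] or quadratic invariance [4, 5], and in system level coordinates [6]. These formulations describe the response of the whole network to each disturbance. A second line of work decouples the agents by treating neighboring states as bounded disturbances [7, 8]. Using adjustable uncertainty sets [9], Darivianakis, Georghiou and Lygeros [1] made the bounds, called *state forecast sets*, decision variables. They proved that the resulting problem is conservative relative to partially nested and centralized design [1, Theorem 3 and Corollary 1]. They also gave a convex reformulation for sets of fixed shape [1, Theorem 5].

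The journal version [2] adds exactness results for special networks. In particular, local and partially nested design have the same value on directed acyclic graphs of depth one [2, Proposition 1]. In a related model, Lin and Bitar [10] combine disturbance feedback with an ellipsoidal contract, whose orientation they optimize through a semidefinite inner approximation. Ghasemi, Sadraddini and Belta [11] optimize the centers and generator lengths of zonotopic contracts. To our knowledge, none of these works determines the optimum over all forecast sets on a general network, or bounds the distance of a tractable program from it.

This paper does both. Theorem 1 complements the inequality of [1, Theorem 3] with an identity: forecast sets amount to giving the adversary an independent copy of each disturbance for every walk along which it can travel. Theorem 2 identifies the graphs on which this costs nothing. Theorem 3 extends the convex program of [1, Theorem 5] to a hierarchy with an error bound and finite convergence. Theorem 4 shows that the resulting dependence of running time on accuracy is optimal.

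Several tools are borrowed. The tree of walks is the computation tree of belief propagation [12]. Signaling by small input perturbations appears in [13]. Our averaging over truncation depths is a convex analogue of the shifting technique [14]. The hardness proof uses moment vectors in the spirit of [15].

Section 2 states the model and recalls the results of [1]. Sections 3 and 4 contain the main results. Section 5 gives three examples, and Section 6 concludes. The proofs are in the Appendix.

**Notation:** Let $\mathcal M=\{1,\dots,M\}$ and $\mathcal T=\{1,\dots,T\}$. For a trajectory $x_i$, we write $x_{i,t}$ for its entry at time $t$ and $x_i^t=(x_{i,1},\dots,x_{i,t})$ for its history. For $\mathcal N\subseteq\mathcal M$, let $x_{\mathcal N}=[x_j]_{j\in\mathcal N}$. Absolute values of vectors and matrices are entrywise.

## 2 Problem formulation

The agents are the nodes of a directed graph on $\mathcal M$, which may have cycles. The set $\mathcal N_i$ of *neighbors* of $i$ consists of the agents with an arc to $i$. An agent is a *source* if it has no neighbor, a *sink* if it is nobody's neighbor, and a *relay* if it is neither. Our working example is the diamond $\mathcal N_1=\emptyset$, $\mathcal N_2=\mathcal N_3=\{1\}$, $\mathcal N_4=\{2,3\}$.

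### 2.1 Dynamics, constraints and costs

Starting from a known $x_{i,1}\in\mathbb R^{n_{x,i}}$, agent $i$ evolves as

$$x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}x_{\mathcal N_i,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t\in\mathcal T. \tag{1}$$

We abbreviate this as $x_i=f_i(x_{\mathcal N_i},u_i,\xi_i)$, where $f_i$ is affine. The disturbance trajectories $\xi_i$ range independently over nonempty polytopes $\Xi_i$. The constraint set is

$$\mathcal O_i=\{(x_i,u_i):H_{x,i}x_i+H_{u,i}u_i\le h_i\}.$$

The cost $J_i(x_i,u_i)$ is a finite convex function that is nonnegative on $\mathcal O_i$.

Each $E_{i,t}$ has full column rank. In [1, 2] the same is assumed of $A_{i,t}$, $B_{i,t}$ and $D_{i,t}$. We drop these three conditions, since the one on $B_{i,t}$ excludes, for example, a bidirectional chain of three agents. Our counterexamples and lower bounds use this freedom.

All policies are Borel maps, bounded on the sets where the constraints are imposed. Optimal values are infima and are denoted by $V$. A superscript $a$ means that policies are restricted to be affine.

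### 2.2 Designing policies with centralized, partially nested and local information

The centralized problem (C) minimizes $\sum_i\sup J_i$ subject to (1) and $(x_i,u_i)\in\mathcal O_i$ for all disturbances, with $u_{i,t}$ a function of $\xi_{\mathcal M}^{t-1}$. In the partially nested problem (PN), $u_{i,t}$ may use $\xi_k^{t-1}$ only if $k=i$ or there is a directed path from $k$ to $i$.

The local problem of [1] optimizes policies $\Psi_i$ together with arbitrary nonempty compact sets $\mathcal X_i$:

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_i\sup J_i(x_i,u_i)\\ \text{subject to }\ &u_{i,t}=\Psi_{i,t}(\xi_i^{t-1},\zeta_{\mathcal N_i}^t),\quad x_i=f_i(\zeta_{\mathcal N_i},u_i,\xi_i),\\ &(x_i,u_i)\in\mathcal O_i,\quad x_i\in\mathcal X_i .\end{aligned}\tag{L}$$

The supremum and the constraints of agent $i$ range over all $\xi_i\in\Xi_i$ and all $\zeta_j\in\mathcal X_j$, $j\in\mathcal N_i$.

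### 2.3 Forecast sets of fixed shape

Fix mutually orthogonal projections $P_{i,k}$ on the trajectory space of agent $i$ that sum to the identity and are block diagonal in time. Fix a *primitive set* $\mathcal S_i=\sum_k\mathcal S_{i,k}$, where $\mathcal S_{i,k}\subset\operatorname{range}P_{i,k}$ is compact, convex and contains $0$. A *scaling* is a matrix $Y_i=\sum_ky_{i,k}P_{i,k}$ with $y_{i,k}\ge0$.

The relation $e\in Y_i\mathcal S_i$ is jointly convex in $(e,y_i)$. The pseudo-inverse $Y_i^+=\sum_{k:\,y_{i,k}>0}y_{i,k}^{-1}P_{i,k}$ is block diagonal in time, and

$$e\in Y_i\mathcal S_i\ \Longrightarrow\ Y_i^+e\in\mathcal S_i\ \text{ and }\ Y_iY_i^+e=e. \tag{2}$$

The convex program of [1], which we call $(\mathrm R_0)$, is obtained from (L) by setting $\mathcal X_i=z_i+Y_i\mathcal S_i$, writing $\zeta_j=z_j+Y_js_j$ with $s_j\in\mathcal S_j$, and using policies $u_{i,t}=\Gamma_{i,t}(\xi_i^{t-1},s_{\mathcal N_i}^t)$. Theorems 1, 3 and 5 of [1] give

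$$V_{\mathrm C}\le V_{\mathrm{PN}}\le V_{\mathrm L}\le V_0 ,$$

with no bound on any of the gaps.

## 3 Designing policies on the unfolded network

A *walk to $i$* is a sequence $w=(i_0,\dots,i_k)$ with $i_0=i$ and $i_{l+1}\in\mathcal N_{i_l}$. Its length is $|w|=k\ge0$ and its origin is $o(w)=i_k$. Give each walk its own copy $\xi_w\in\Xi_{o(w)}$ of the disturbance at its origin. Let $\omega_i=[\xi_w]_w$ collect the copies of all walks to $i$. It ranges over the compact product $\Omega_i=\prod_w\Xi_{o(w)}$.

Let the history $\omega_i^t$ consist of the finitely many entries $\xi_{w,\tau}$ with $\tau+|w|<t$. Sorting walks by their second element gives

$$\omega_i=(\xi_i,\omega_{\mathcal N_i}),\qquad \Omega_i=\Xi_i\times\prod_{j\in\mathcal N_i}\Omega_j,\qquad \omega_i^{t+1}=(\xi_i^t,\omega_{\mathcal N_i}^t). \tag{3}$$

In the working example, $\omega_4$ contains $\xi_4,\xi_2,\xi_3$ and two independent copies of $\xi_1$.

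A state map $\chi_i$ is *causal* if $\chi_{i,t}$ depends only on $\omega_i^t$. An input map $\Upsilon_i$ is *causal* if $\Upsilon_{i,t}$ depends only on $(\xi_i^{t-1},\omega_{\mathcal N_i}^t)$. The *unfolded problem* optimizes over causal maps:

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_i\sup_{\omega_i\in\Omega_i}J_i\big(\chi_i(\omega_i),\Upsilon_i(\omega_i)\big)\\ \text{subject to }\ &\chi_i(\omega_i)=f_i\big([\chi_j(\omega_j)]_{j\in\mathcal N_i},\Upsilon_i(\omega_i),\xi_i\big),\\ &\big(\chi_i(\omega_i),\Upsilon_i(\omega_i)\big)\in\mathcal O_i\qquad\forall\omega_i\in\Omega_i,\ \forall i\in\mathcal M.\end{aligned}\tag{U}$$

This problem is convex, has no set variables, and has fixed uncertainty sets. The inputs $\Upsilon$ determine $\chi$ by recursion in time. A solution is *strictly feasible* if the inequalities defining the $\mathcal O_i$ hold with a uniform positive slack.

**Theorem 1.** *On every network the following hold.*

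*(i) $V_{\mathrm{PN}}\le V_{\mathrm U}\le V_{\mathrm L}$ and $V^a_{\mathrm{PN}}\le V^a_{\mathrm U}\le V^a_{\mathrm L}$.*

*(ii) Suppose that (U) has a strictly feasible solution and that*

$$\operatorname{range}D_{i,t}\not\subseteq\operatorname{range}E_{i,t}\quad\text{for every relay } i \text{ and every } t\in\mathcal T. \tag{4}$$

*Then $V_{\mathrm L}=V_{\mathrm U}$.*

*(iii) Suppose that (U) has a strictly feasible affine solution and that $[B_{i,t}\ \ E_{i,t}]$ has full column rank for every relay $i$ and every $t$. Then $V_{\mathrm L}^a=V_{\mathrm U}^a$, and polytopic forecast sets suffice.*

Condition (4) holds generically when the relays are actuated and have fewer disturbance coordinates than states. It can always be arranged, without changing $V_{\mathrm U}$, by giving each relay one free scalar state $x'_{i,t+1}=u'_{i,t}$. Example 3 shows that it cannot be omitted.

For statements about computation we assume *polyhedral data*: each $J_i$ is a maximum of explicitly listed affine functions, and the $\Xi_i$ and $\mathcal S_{i,k}$ are polytopes given by inequalities. The $1$-norm and $\infty$-norm costs of [1] take this form when epigraph variables are added as inputs. This is exact for general policies. For affine policies it restricts the epigraph variables to be affine too, as is customary.

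Call the graph a *multitree* if there is at most one walk between any ordered pair of agents, counting walks of length zero.

**Proposition 1.** *Assume polyhedral data.*

*(i) If the graph is a multitree, or if all $B_{i,t}$ have full column rank as assumed in [1, 2], then $V^a_{\mathrm U}$ is the value of a linear program of polynomial size.*

*(ii) If every $\Xi_i$ is a product over time stages, then on any graph $V_{\mathrm U}$ is the value of a finite linear program.*

Under the hypotheses of Theorem 1(ii) and Proposition 1(ii), the optimum over arbitrary sets and arbitrary nonlinear policies is therefore the value of a finite linear program.

Problem (U) differs from (PN) in two ways: information arrives late, and copies of one disturbance may disagree. To separate these effects, let (DN) be (PN) with $u_{i,t}$ restricted to use $\xi_k$ only up to time $t-\max\{1,d(k,i)\}$, where $d$ is the directed distance.

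**Theorem 2.** *Fix the graph.*

*(i) $V_{\mathrm U}=V_{\mathrm{PN}}$ for all horizons and data if and only if there is no walk of length two.*

*(ii) $V_{\mathrm U}=V_{\mathrm{DN}}$ for all horizons and data if and only if the graph is a multitree.*

*If the condition in (i) or (ii) fails, there are data with $V_{\mathrm{PN}}=0$ or $V_{\mathrm{DN}}=0$, respectively, and $V_{\mathrm L}\ge V_{\mathrm U}\ge1$.*

In our model, the sufficient condition of [2, Proposition 1] is thus also necessary.

## 4 Solution method

In general (U) involves exponentially many walks. We interpolate between $(\mathrm R_0)$ and (U) by making the center $z_i$ of each forecast set a policy. A map on $\Omega_i$ has *depth $r$* if it depends only on the copies $\xi_w$ with $|w|<r$. For $r\ge0$ consider

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_i\sup J_i(x_i,u_i)\\ \text{subject to }\ &u_{i,t}=\Gamma_{i,t}(\xi_i^{t-1},\omega_{\mathcal N_i}^t,s_{\mathcal N_i}^t),\quad \zeta_j=Z_j(\omega_j)+Y_js_j\ \ (j\in\mathcal N_i),\\ &x_i=f_i(\zeta_{\mathcal N_i},u_i,\xi_i),\quad (x_i,u_i)\in\mathcal O_i,\quad x_i\in Z_i(\omega_i)+Y_i\mathcal S_i .\end{aligned}\tag{$\mathrm R_r$}$$

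The supremum and the constraints of agent $i$ range over $\omega_i\in\Omega_i$ and $s_j\in\mathcal S_j$. The variables are scalings $Y_i$, causal state maps $Z_i$ of depth $r$, and policies $\Gamma_i$ of depth $r+1$ in $\omega_i$. The value is $V_r$, or $V_r^a$ when $Z_i$ and $\Gamma_i$ are affine.

Each $(\mathrm R_r)$ is convex, and agent $i$ is coupled to the others only through $(Z_j,Y_j)$, $j\in\mathcal N_i$. For $r=0$ the centers are constant and we recover the program of [1].

To state the error bound, let $\mathcal D_i$ be the set of differences $x-x'$ of trajectories that start at $x_{i,1}$ and satisfy $(x,u),(x',u')\in\mathcal O_i$ for some $u,u'$. A feasible solution $(z^\circ,Y^\circ,\Gamma^\circ)$ of $(\mathrm R_0)$ has *margin* $\sigma>0$ if its states satisfy

$$x_i^\circ(\xi_i,s_{\mathcal N_i})+\sigma\mathcal D_i\subseteq z_i^\circ+Y_i^\circ\mathcal S_i\qquad\text{for all } i,\ \xi_i\in\Xi_i,\ s_j\in\mathcal S_j. \tag{5}$$

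In words, each forecast set has room to spare for a fraction $\sigma$ of the admissible range of the state.

**Theorem 3.** *On every network the following hold.*

*(i) $V_0\ge V_1\ge\dots\ge V_{\mathrm U}$. Moreover $V_r=V_{\mathrm U}$ if $r\ge T$ or if there is no walk of length $r$.*

*(ii) If $(\mathrm R_0)$ has a solution with margin $\sigma$ and cost $V^\circ$, then for all $r\ge0$*

$$V_r-V_{\mathrm U}\le\frac{V^\circ-V_{\mathrm U}}{1+\sigma(r+1)}. \tag{6}$$

*(iii) Both statements hold for $V_r^a$ and $V_{\mathrm U}^a$, provided that the solution in (ii) is affine. If the $\Xi_i$ are also centrally symmetric, the affine bound holds with $2\sigma$ in place of $\sigma$.*

Theorem 3 needs neither strict feasibility nor (4). Since $V_{\mathrm U}\le V_{\mathrm L}$, level $r$ competes, up to the error in (6), with forecast sets of every shape. Example 2 attains the last bound of (iii) with equality for every $\sigma$ and $r$.

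The levels $r\ge1$ use messages in addition to measurements of neighboring states. These messages travel only along physical arcs, and in a common case they need not list any disturbances.

**Proposition 2.** *Every feasible solution of $(\mathrm R_r)$ can be run on the physical network with messages along its arcs, so that all constraints hold and the cost is at most the objective value. Suppose that the solution is affine and the $\Xi_i$ are products over time stages. Then it suffices that agent $j$ sends, at each stage, the revision of its forecast center, a vector of dimension $(T+1)n_{x,j}$.*

**Corollary 1.** *Assume polyhedral data and $|\mathcal N_i|\le\Delta$ for all $i$, where $\Delta\ge2$. Suppose that $(\mathrm R_0)$ has an affine solution with margin $\sigma$ and cost $V^\circ$. For $\varepsilon>0$ and $r=\lfloor1/(\sigma\varepsilon)\rfloor$,*

$$V_{\mathrm U}^a\le V_r^a\le V_{\mathrm L}^a+\varepsilon V^\circ .$$

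*Here $V^a_r$ is the value of a linear program whose size is $M\Delta^{O(r+1)}$ times a polynomial in the largest data size of one agent.*

The exponential dependence on $1/\varepsilon$ is not an artifact of the hierarchy. The *Gap Exponential Time Hypothesis* (Gap-ETH) [18, 19] asserts that there are constants $g,c>0$ for which no algorithm with running time $O(2^{cn})$ distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates at least a fraction $g$ of the clauses.

**Theorem 4.** *Consider instances of size $N$ with rational polyhedral data and $|\mathcal N_i|\le2$, given together with an affine solution of $(\mathrm R_0)$ with margin $1/2$ and cost $V^\circ$. A number in $[V^a_{\mathrm U},\,V^a_{\mathrm L}+\varepsilon V^\circ]$ can be computed in time $2^{O(1/\varepsilon)}\operatorname{poly}(N)$. It cannot be computed in time $\operatorname{poly}(N,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$, nor in time $2^{o(1/\varepsilon)}\operatorname{poly}(N)$ unless Gap-ETH fails.*

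## 5 Examples

In this section and in the constructions of the Appendix, primitive sets are unit boxes with one scaling factor per coordinate. A *signal* is a block of state coordinates that is used at one stage. At all other stages both the dynamics and the constraints hold it at zero. Passing a signal along an arc takes one stage. Costs and disturbances that are not mentioned are zero.

### 5.1 Example 1: A margin independent of size and horizon

Let $\|A_{i,t}\|_\infty+\|B_{i,t}\|_\infty\le\beta<1$ and $\|E_{i,t}\xi_{i,t}\|_\infty\le d<(1-\beta)\rho$. Let the constraints be $\|x_{i,t}\|_\infty\le\rho$, satisfied at $t=1$, together with input constraints that allow $u_i=0$.

With zero inputs and forecast boxes of radius $\rho$, every state after the first has norm at most $\beta\rho+d$. Elements of $\mathcal D_i$ have norm at most $2\rho$ and vanish at $t=1$. Hence (5) holds with $\sigma=(1-\beta-d/\rho)/2$, for every graph and every horizon.

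### 5.2 Example 2: A chain on which the bound is attained

Fix $\sigma>0$ and $r\ge0$, and take the chain $0\to1\to\dots\to r+1$.

- Agent $0$ has the signal $x_0=(\xi,\xi)$, where $\xi\in[-1,1]$.
- Agent $k\in\{1,\dots,r\}$ has the signal $x_k=x_{k-1}+u_k\in\mathbb R^2$ and pays $\|u_k\|_\infty$.
- Agent $r+1$ has the signal $\tfrac12(x_r^{(1)}-x_r^{(2)})+u_{r+1}$, which must vanish, and pays $|u_{r+1}|$.

We also impose $\|x_k\|_\infty\le1$ for $0\le k\le r$.

**Proposition 3.** *On this chain $V_{\mathrm L}^a=V^a_{\mathrm U}=V_{\mathrm U}=0$ and $V_r=V_r^a=1$. Problem $(\mathrm R_0)$ has an affine solution with margin $\sigma$ and cost $V^\circ=1+2\sigma(r+1)$.*

Thus the last bound of Theorem 3(iii) is exact, and (6) is sharp up to a factor of two.

### 5.3 Example 3: A relay masked by noise

Take the chain $1\to2\to3$ with scalar states and $\xi,\xi'\in[-1,1]$. Let

$$x_{1,2}=\xi,\quad x_{1,3}=x_{1,2},\quad x_{2,3}=u_{2,2}+\xi',\quad x_{2,4}=x_{1,3},\quad x_{3,5}=x_{2,4},$$

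and let all other states be zero. The only constraint is $|u_{2,2}|\le1$, and the only cost is $|x_{3,5}-u_{3,3}|$.

The history $\omega_2^3$ contains $\xi$, so (U) has a strictly feasible solution of cost $0$. Under any policy for (L), the choice $\xi'=-u_{2,2}$ gives $x_2^3=0$ for every $\xi$. Then $u_{3,3}$ does not depend on $\xi$, so $V_{\mathrm L}\ge1$. Theorem 1(ii) therefore fails without (4).

## 6 Conclusions

Under the conditions of Theorem 1, design with arbitrary forecast sets has the value of a convex problem on the tree of walks. Its loss against partially nested design comes only from delays and from disagreement between copies of a disturbance. The further loss caused by fixing the shape of the sets is removed by letting their centers adapt, at a sharp rate and without coupling agents that are not neighbors. The signaling used for Theorem 1(ii) needs exact measurements and serves only to identify the value. For implementation, the hierarchy with the messages of Proposition 2 is the appropriate method.

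## Appendix A: Proofs of Propositions and Theorems

We first show that circular assumptions between agents are sound. Similar statements appear in [1, Theorem 3] and [10, Lemma 2].

**Lemma 1.** *Let nonempty sets $\mathcal X_i(\omega_i)$ and policies $u_{i,t}=\Psi_{i,t}(\xi_i^{t-1},\omega_{\mathcal N_i}^t,\zeta_{\mathcal N_i}^t)$ be given. Suppose that $f_i(\zeta_{\mathcal N_i},u_i,\xi_i)\in\mathcal X_i(\omega_i)$ whenever $\omega_i\in\Omega_i$ and $\zeta_j\in\mathcal X_j(\omega_j)$ for all $j\in\mathcal N_i$. Define $(\chi,\Upsilon)$ recursively in time by substituting $\chi_j^t(\omega_j)$ for $\zeta_j^t$ in the policies and in the dynamics. Then $(\chi,\Upsilon)$ is causal, and $\chi_i(\omega_i)\in\mathcal X_i(\omega_i)$ for all $i$ and $\omega_i$.*

*Proof.* Causality follows from (3). We show by induction on $t$ that, for all $i$ and $\omega_i$, some element of $\mathcal X_i(\omega_i)$ has history $\chi_i^t(\omega_i)$.

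For $t=1$, take any $\zeta_j\in\mathcal X_j(\omega_j)$. The resulting trajectory of agent $i$ lies in $\mathcal X_i(\omega_i)$ and starts at $x_{i,1}$.

For the inductive step, take $\zeta_j\in\mathcal X_j(\omega_j)$ with $\zeta_j^t=\chi_j^t(\omega_j)$. The resulting trajectory lies in $\mathcal X_i(\omega_i)$. Its first $t+1$ entries depend on $\zeta_{\mathcal N_i}$ only through $\zeta^t_{\mathcal N_i}$, so they equal $\chi_i^{t+1}(\omega_i)$. The case $t=T+1$ is the claim. ∎

### Proof of Theorem 1

**(i)** Apply Lemma 1 to a feasible solution of (L), with $\mathcal X_i(\omega_i)=\mathcal X_i$. Each pair $(\chi_i(\omega_i),\Upsilon_i(\omega_i))$ then occurs in (L), for $\zeta_j=\chi_j(\omega_j)\in\mathcal X_j$. So $(\chi,\Upsilon)$ is feasible in (U) at no greater cost.

Given a feasible solution of (U), set $\xi_w=\xi_{o(w)}$ for every walk. This gives a feasible solution of (PN) at no greater cost. Both constructions map affine policies to affine policies.

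**(ii)** Fix $\varepsilon>0$. By mixing a nearly optimal solution with a strictly feasible one, we get a strictly feasible $(\chi,\Upsilon)$ of cost below $V_{\mathrm U}+\varepsilon$. Each $J_i$ is uniformly continuous on bounded sets, so both properties survive small uniform perturbations of the states and inputs.

*Step 1: continuous policies.* Let $\omega_i'$ have independent components $\xi_w'$, each uniform on $\Xi_{o(w)}$ within its affine hull. For $\delta\in(0,1)$ put

$$(\bar\chi_i,\bar\Upsilon_i)(\omega_i)=\mathbb E\,(\chi_i,\Upsilon_i)\big((1-\delta)\omega_i+\delta\omega_i'\big).$$

These maps are causal. They are continuous, because they convolve bounded functions of finitely many copies with an integrable density. By convexity they keep the slack and do not increase the cost.

They satisfy the dynamics of (U) with $\xi_i$ replaced by $(1-\delta)\xi_i+\delta\,\mathbb E\xi_i'$. The states that $\bar\Upsilon$ generates under the true dynamics are therefore uniformly within $O(\delta)$ of $\bar\chi$, and they are continuous. Taking $\delta$ small, we may assume that $(\chi,\Upsilon)$ is continuous. By Tietze's theorem, extend each $\Upsilon_{i,t}$ to a bounded continuous function on the Euclidean space of its arguments.

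*Step 2: encoding histories in states.* We construct policies for (L) and continuous decoders $d_{j,t}$ that recover $\omega_j^t$ from $\zeta_j^t$, for every $j$ that is not a sink. The history $\omega_j^1$ is empty, so $d_{j,1}$ is trivial. At time $t$, agent $i$ computes

$$\hat\omega_j^t=d_{j,t}(\zeta_j^t),\qquad v=\Upsilon_{i,t}(\xi_i^{t-1},\hat\omega_{\mathcal N_i}^t),\qquad a=A_{i,t}x_{i,t}+B_{i,t}\zeta_{\mathcal N_i,t}+D_{i,t}v .$$

These are functions of $(\xi_i^{t-1},\zeta_{\mathcal N_i}^t)$. Sources and sinks apply $u_{i,t}=v$. The decoder of a source is the continuous recursion

$$\xi_{i,t}=E_{i,t}^+\big(x_{i,t+1}-A_{i,t}x_{i,t}-D_{i,t}\Upsilon_{i,t}(\xi_i^{t-1})\big),$$

where $E_{i,t}^+$ is a left inverse of $E_{i,t}$.

For a relay $i$ and a time $t$, condition (4) gives a vector $b$ such that $[D_{i,t}b\ \ E_{i,t}]$ has full column rank. Split a left inverse of this matrix into its first row $\ell$ and the remaining rows $G$. Then

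$$\ell D_{i,t}b=1,\qquad \ell E_{i,t}=0,\qquad GD_{i,t}b=0,\qquad GE_{i,t}=I .$$

Let $C$ be an upper bound on all the numbers $\|A_{i,t}\|_\infty+\|B_{i,t}\|_\infty$ and $\|D_{i,t}b\|_\infty$. Put $c_1=0$ and $c_{t+1}=C(c_t+1)$.

The relay's message is $m=(\xi_i^{t-1},\hat\omega_{\mathcal N_i}^t,Ga)$. Choose a cube $K$ that contains $m$ whenever, for some $\omega_i\in\Omega_i$, the first two components of $m$ are histories of $\omega_i$ and the states $x_{i,t},\zeta_{j,t}$ are within $c_t$ of $\chi_{i,t}(\omega_i),\chi_{j,t}(\omega_j)$.

Fix $\eta\in(0,1]$. Traversing a Peano curve back and forth gives a continuous $\eta$-periodic surjection $\gamma:\mathbb R\to K$. The relay applies

$$u_{i,t}=v+\theta b,\qquad \theta=\min\{\theta'\in[0,\eta]:\gamma(\ell a+\theta')=m\},$$

with $\theta=0$ if $m\notin K$. The minimum is lower semicontinuous in $(\ell a,m)\in\mathbb R\times K$, so the policy is Borel. If $m\in K$, the next state $x_{i,t+1}=a+\theta D_{i,t}b+E_{i,t}\xi_{i,t}$ satisfies

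$$\gamma(\ell x_{i,t+1})=m,\qquad \xi_{i,t}=Gx_{i,t+1}-Ga .$$

Since $Ga$ is part of $m$, these formulas express $(\xi_i^t,\hat\omega_{\mathcal N_i}^t)$ as a continuous function of $x_{i,t+1}$. We take this function as $d_{i,t+1}$.

*Step 3: the forecast sets.* Say that a trajectory $\zeta_j$ *represents* $\omega_j\in\Omega_j$ *up to time* $t$ if, for all $\tau\le t$,

$$\|\zeta_{j,\tau}-\chi_{j,\tau}(\omega_j)\|_\infty\le c_\tau\eta\qquad\text{and, unless $j$ is a sink,}\qquad d_{j,\tau}(\zeta_j^\tau)=\omega_j^\tau .$$

We claim that if each $\zeta_j$, $j\in\mathcal N_i$, represents $\omega_j$ up to time $t$, then $x_i$ represents $\omega_i=(\xi_i,\omega_{\mathcal N_i})$ up to time $t+1$.

At each time $\tau\le t$, agent $i$ decodes correctly, so $v=\Upsilon_{i,\tau}(\omega_i)$. Subtracting the dynamics of (U) and using induction on $\tau$ gives

$$\|x_{i,\tau+1}-\chi_{i,\tau+1}(\omega_i)\|_\infty\le Cc_\tau\eta+C\eta=c_{\tau+1}\eta .$$

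For a relay, all messages up to time $t$ therefore lie in their cubes. By Step 2 and (3), $d_{i,\tau+1}$ returns $\omega_i^{\tau+1}$ whenever $i$ is not a sink. This proves the claim.

Let $\mathcal X_j$ be the set of trajectories that represent some $\omega_j\in\Omega_j$ up to time $T+1$. It is compact, since $\Omega_j$ is compact and $\chi_j$ and the decoders are continuous. To see that it is nonempty, run the physical network with any fixed disturbances and put $\xi_w=\xi_{o(w)}$. By the claim and induction on time, the resulting trajectories lie in these sets.

The claim with $t=T$ shows that $x_i\in\mathcal X_i$ for all $\xi_i\in\Xi_i$ and $\zeta_j\in\mathcal X_j$. It also shows that $(x_i,u_i)$ is uniformly within $O(\eta)$ of $(\chi_i,\Upsilon_i)(\omega_i)$ for some $\omega_i\in\Omega_i$. For small $\eta$ we obtain a feasible solution of (L) of cost below $V_{\mathrm U}+\varepsilon$.

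**(iii)** As before, take a strictly feasible affine $\Upsilon$ of cost below $V_{\mathrm U}^a+\varepsilon$. Let $\chi^\lambda$ be the states generated by $\lambda\Upsilon$. For each $i$ that is not a sink, the map from $\omega_i^t$ to the first $t$ entries of $\chi_i^\lambda$ is affine, and its linear part $W_{i,t}(\lambda)$ is affine in $\lambda$.

The matrix $W_{i,t}(0)$ is injective, by induction on $t$. Indeed, with zero inputs the rank condition lets us recover $\xi_i^t$ and $x_{\mathcal N_i}^t$ from $x_i^{t+1}$, and $x_{\mathcal N_i}^t$ determines $\omega_{\mathcal N_i}^t$ by the induction hypothesis. Hence some maximal minor of each $W_{i,t}(\lambda)$ is a nonzero polynomial in $\lambda$. So all these matrices are injective for all but finitely many $\lambda$.

Choose such a $\lambda$ close enough to $1$ to keep feasibility and the cost bound. Let $d_{j,t}$ be affine left inverses of the maps above. Put

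$$\mathcal X_i=\chi_i^\lambda(\Omega_i),\qquad \Psi_{i,t}=\lambda\Upsilon_{i,t}\big(\xi_i^{t-1},[d_{j,t}(\zeta_j^t)]_{j\in\mathcal N_i}\big).$$

Each $\mathcal X_i$ is a polytope. For $\zeta_j=\chi_j^\lambda(\omega_j)$, the affine policy $\Psi_i$ produces exactly $(\chi_i^\lambda,\lambda\Upsilon_i)(\omega_i)$. This is a feasible solution of (L) of cost below $V^a_{\mathrm U}+\varepsilon$. ∎

### Proof of Proposition 1

**(i)** Only walks of length less than $T$ matter. With affine policies and one epigraph scalar per agent, (U) consists of linear inequalities that must hold over products of polytopes. Linear programming duality [16] turns it into a linear program of size polynomial in the data and the number of these walks.

In a multitree there are at most $M$ walks to each agent. If the $B_{i,t}$ have full column rank, then $\sum_{j\in\mathcal N_i}n_{x,j}\le n_{x,i}$. By induction on $k$, there are then at most $n_{x,i}$ walks of length $k$ to $i$.

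**(ii)** We adapt the vertex argument of [17]. Restrict every entry $\xi_{w,\tau}$ to the vertices of its stage polytope. This gives a finite linear program of value at most $V_{\mathrm U}$.

Conversely, triangulate each stage polytope. Replace each entry $\xi_{w,\tau}$, independently, by a random vertex drawn according to its barycentric coordinates. Extend a solution of the finite program to all of $\Omega_i$ by taking expectations. The extension is continuous and causal. It satisfies the dynamics because they are affine and each random vertex has mean $\xi_{w,\tau}$. By convexity it is feasible at no greater cost. ∎

### Proof of Theorem 2

In a multitree, each agent that can reach $i$ has exactly one copy in $\omega_i$. The input $\Upsilon_{i,t}$ sees $\xi_{w,\tau}$ exactly when $\tau\le t-\max\{1,|w|\}$. So (U) is the same problem as (DN). A graph with no walk of length two is a multitree with all finite distances at most one, and then (DN) is (PN).

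Suppose that $w$ is a walk of length two to $i$. Let its origin receive $\xi\in[-1,1]$ at time $1$, and pass $\xi$ as a signal along $w$. Agent $i$ pays the absolute difference between the arriving signal and its input at time $2$. In (PN) this input can equal $\xi$, so the value is $0$. In (U) it cannot depend on $\xi_w$, so the value is at least $1$.

Suppose that $w\ne w'$ are walks to $i$ with the same origin. Pass $\xi$ along both, in separate coordinates, and let $i$ pay the absolute difference of the two arriving signals. Then $V_{\mathrm{DN}}=0$, while $V_{\mathrm U}=\sup|\xi_w-\xi_{w'}|=2$. ∎

### Proof of Theorem 3

**(i)** A map of depth $r$ also has depth $r+1$, so $V_{r+1}\le V_r$.

Given a feasible solution of $(\mathrm R_r)$, put $\mathcal X_i(\omega_i)=Z_i(\omega_i)+Y_i\mathcal S_i$, and substitute $s_j=Y_j^+(\zeta_j-Z_j(\omega_j))$ in $\Gamma_i$. The substitution is causal because $Y_j^+$ is block diagonal in time. By (2), Lemma 1 applies, and every resulting pair $(\chi_i,\Upsilon_i)(\omega_i)$ occurs in $(\mathrm R_r)$. Hence $V_{\mathrm U}\le V_r$.

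If $r\ge T$ or there is no walk of length $r$, every causal map has depth $r$. A solution of (U) then gives a solution of $(\mathrm R_r)$ of the same cost, with $Z=\chi$, $Y=0$ and $\Gamma=\Upsilon$.

**(ii)** Let $(\chi,\Upsilon)$ be feasible in (U) with cost $V$. Fix points $\bar\xi_i\in\Xi_i$. Let $\pi_k$ replace $\xi_w$ by $\bar\xi_{o(w)}$ for all walks with $|w|\ge k$. The maps $\chi_i^{(k)}=\chi_i\circ\pi_k$ and $\Upsilon_i^{(k)}=\Upsilon_i\circ\pi_k$ are causal and have depth $k$. Since $\pi_{k+1}\omega_i=(\xi_i,[\pi_k\omega_j]_{j\in\mathcal N_i})$,

$$\chi_i^{(k+1)}(\omega_i)=f_i\big([\chi_j^{(k)}(\omega_j)]_{j\in\mathcal N_i},\ \Upsilon_i^{(k+1)}(\omega_i),\ \xi_i\big). \tag{A.1}$$

Put $\lambda=1/(1+\sigma(r+1))$, so that $\lambda+(r+1)\lambda\sigma=1$. Define

$$Z_i=\lambda z_i^\circ+\lambda\sigma\sum_{k=0}^r\chi_i^{(k)},\qquad Y_i=\lambda Y_i^\circ,\qquad \Gamma_i=\lambda\Gamma_i^\circ+\lambda\sigma\sum_{k=0}^r\Upsilon_i^{(k+1)} .$$

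These maps are causal and have the required depths. In $(\mathrm R_r)$ they give

$$\zeta_j=\lambda(z_j^\circ+Y_j^\circ s_j)+\lambda\sigma\sum_{k=0}^r\chi_j^{(k)}(\omega_j).$$

Because $f_i$ is affine, (A.1) yields

$$(x_i,u_i)=\lambda(x_i^\circ,\Gamma_i^\circ)+\lambda\sigma\sum_{k=0}^r\big(\chi_i^{(k+1)},\Upsilon_i^{(k+1)}\big).$$

This is a convex combination of points of $\mathcal O_i$, so it lies in $\mathcal O_i$. By convexity of the $J_i$, the total cost is at most $\lambda V^\circ+(1-\lambda)V$.

It remains to check the forecast constraint. The sums in $x_i-Z_i$ telescope:

$$x_i-Z_i=\lambda\Big(x_i^\circ-z_i^\circ+\sigma\big(\chi_i^{(r+1)}-\chi_i^{(0)}\big)\Big). \tag{A.2}$$

The difference $\chi_i^{(r+1)}-\chi_i^{(0)}$ takes values in $\mathcal D_i$. By (5), the right side of (A.2) lies in $\lambda Y_i^\circ\mathcal S_i=Y_i\mathcal S_i$. Thus $V_r\le\lambda V^\circ+(1-\lambda)V$, and the infimum over $V$ gives (6).

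**(iii)** All these constructions map affine solutions to affine solutions. If the $\Xi_i$ are centrally symmetric, take their centers as the $\bar\xi_i$. For affine $\chi_i$,

$$2\big(\chi_i^{(r+1)}-\chi_i^{(0)}\big)(\omega_i)=\chi_i(\pi_{r+1}\omega_i)-\chi_i(2\pi_0\omega_i-\pi_{r+1}\omega_i)\in\mathcal D_i .$$

So the construction in (ii) remains feasible with $2\sigma$ in place of $\sigma$. ∎

### Proof of Proposition 2

Take the solution of (U) built in the proof of Theorem 3(i), and set $\xi_w=\xi_{o(w)}$. By the proof of Theorem 1(i), the constraints and the cost bound hold. Besides $x_j^t$, agent $i$ needs from its neighbor $j$ at time $t$ the entries of $\omega_j^t$ with $|w|<r$. By (3), agent $j$ has observed these itself or received them by time $t-1$.

In the affine, stagewise case, $\Omega_j$ is a product of blocks, where block $t$ contains the entries with $\tau+|w|=t-1$. The map $Z_j$ is a constant plus one linear term per block. At time $t$, agent $j$ sends the value of the term of block $t$. Agent $i$ picks any admissible block with that value, which is a linear feasibility problem. It uses this surrogate in place of the true block, including in its own messages.

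The surrogate blocks form a point $\hat\omega_j\in\Omega_j$ with $Z_j(\hat\omega_j)=Z_j(\omega_j)$, where $\omega_j$ is the point that agent $j$ itself uses. The set $Z_j(\hat\omega_j)+Y_j\mathcal S_j$ assumed by $i$ is thus the set guaranteed by $j$, and the induction of Lemma 1 applies unchanged. ∎

### Proof of Corollary 1

We have $1+\sigma(r+1)>1/\varepsilon$, so the inequalities follow from Theorems 1(i) and 3(iii). Each agent has at most $\Delta^{r+1}$ walks of length at most $r$.

Write $\mathcal S_{i,k}=\{s\in\operatorname{range}P_{i,k}:G_{i,k}s\le g_{i,k}\}$. Since these sets are bounded, the forecast constraint is equivalent to $G_{i,k}P_{i,k}(x_i-Z_i)\le y_{i,k}g_{i,k}$ for all $k$, as in [1, Proposition 1]. All constraints are therefore robust linear inequalities, and dualizing them gives the stated size. ∎

### Proof of Theorem 4

The algorithm is Corollary 1 with $\Delta=2$ and $\sigma=1/2$. For the lower bounds, take a 3-CNF formula with $n$ variables and $m\ge2$ clauses. Let $q(\alpha)$ be the fraction of clauses violated by $\alpha\in\{\pm1\}^n$. It is an average of products of at most three factors $(1\pm\alpha_l)/2$. So it is a multilinear polynomial of degree at most three whose coefficients have absolute sum at most $1$.

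Put $\phi_0(\alpha)=(1,q(\alpha))$. For $1\le k\le n$, let $\phi_k(\alpha)$ list the multilinear monomials of degree at most three in $\alpha_{k+1},\dots,\alpha_n$, starting with the constant $1$. In particular $\phi_n=1$. Substituting $\alpha_k=\pm1$ gives matrices $L_k^\pm$ with

$$\phi_{k-1}(\alpha)=L_k^{\alpha_k}\phi_k(\alpha).$$

There are nonnegative matrices $\bar L_k$, with row sums at most $1$, such that $|L_k^\pm|\le\bar L_k$. For $k\ge2$ this holds because $|L_k^+|=|L_k^-|$ has a single entry $1$ in each row. For $k=1$ it follows from the bound on the coefficients of $q$.

*The network.* It has the following agents.

- Agent $0$ has the signal $(\xi,0)$, where $\xi\in[-1,1]$, and is the only neighbor of agent $1$.
- Agent $k\in\{1,\dots,n\}$ receives the sum $\mu$ of its neighbors' signals and chooses inputs $\nu^+,\nu^-,e$. Its signal is $(\nu^+,\ \nu^-,\ \mu-L_k^+\nu^+-L_k^-\nu^--e)$, and the last block must vanish. It pays $4\|e\|_\infty$.
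- Two agents $k^+$ and $k^-$ copy the blocks $\nu^+$ and $\nu^-$ of agent $k$. They are the neighbors of agent $k+1$.
- Agent $n+1$ receives the scalar sum $\mu$, must keep the signal $\mu-e$ at zero, and pays $|e|$.

All signals are constrained to have $\infty$-norm at most $1$. The instance has polynomial size and horizon $2n+2$, and each agent has at most two neighbors.

*A solution with margin $1/2$.* Choose $\nu^\pm=0$ and $e=\mu$. Use forecast boxes of radius $1$ for the blocks $\nu^\pm$ of agents $1,\dots,n$, and of radius $2$ for the signals of agents $0$ and $k^\pm$. Use radius $0$ for all other coordinates. The set $\frac12\mathcal D_i$ lies in the unit box and vanishes on these other coordinates, so (5) holds. Every received $\mu$ has norm at most $4$, and at most $2$ for agent $1$. Hence $V^\circ\le8+16(n-1)+4\le16n$.

*Satisfiable formulas.* Let $q(\alpha)=0$, so that $\phi_0(\alpha)=(1,0)$. Agent $k\le n$ sets $\nu^{\alpha_k}=\mu_1\phi_k(\alpha)$, $\nu^{-\alpha_k}=0$ and $e=0$, where $\mu_1$ is the first coordinate of $\mu$. Take the reachable sets as forecast sets. One of the agents $k^\pm$ then announces a point, and the other announces the segment $[-1,1]\,\phi_k(\alpha)$. This solution is feasible in (L), and only agent $n+1$ pays. Thus $V_{\mathrm L}^a\le1$.

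*Unsatisfiable formulas.* Suppose that $q(\alpha)\ge g$ for all $\alpha$, where $0<g\le1/2$. Take any feasible affine solution of (U). The walks from agent $0$ to agent $k$ are indexed by $\alpha\in\{\pm1\}^{k-1}$. Let $\mu_\alpha$ and $e_\alpha$ be the coefficients of the corresponding copy of $\xi$ in the vectors $\mu$ and $e$ of agent $k$.

The coefficient of that copy in $\nu^\pm$ is $\mu_{(\alpha,\pm1)}$. The equality constraint holds for all values of the copies, so for $k\le n$

$$\mu_\alpha=L_k^+\mu_{(\alpha,+1)}+L_k^-\mu_{(\alpha,-1)}+e_\alpha .$$

Starting from $\mu_\emptyset=(1,0)$ and iterating, we get

$$(1,0)=\sum_{\alpha\in\{\pm1\}^n}\mu_\alpha\,\big(1,q(\alpha)\big)+\sum_{k=1}^n\ \sum_{\alpha\in\{\pm1\}^{k-1}}L_1^{\alpha_1}\cdots L_{k-1}^{\alpha_{k-1}}e_\alpha . \tag{A.3}$$

Define

$$c=\sum_{\alpha\in\{\pm1\}^n}|\mu_\alpha|,\qquad c'=\sum_{k=1}^n\Big\|\sum_{\alpha\in\{\pm1\}^{k-1}}|e_\alpha|\Big\|_\infty .$$

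The copies range independently over $[-1,1]$, so the cost is at least $c+4c'$. The double sum in (A.3) is bounded entrywise by $\sum_k\bar L_1\cdots\bar L_{k-1}\sum_\alpha|e_\alpha|$, so its $\infty$-norm is at most $c'$. Subtracting the second coordinate of (A.3) from the first gives

$$1\le(1-g)c+2c'\le(1-g)(c+4c').$$

Hence $V_{\mathrm U}^a\ge1/(1-g)\ge1+g$.

*Conclusion.* Take $\varepsilon=g/(32n)$. A number in $[V_{\mathrm U}^a,V_{\mathrm L}^a+\varepsilon V^\circ]$ is at most $1+g/2$ in the satisfiable case and at least $1+g$ in the other case. With $g=1/m$, a running time $\operatorname{poly}(N,1/\varepsilon)$ would decide 3-SAT in polynomial time. With constant $g$, a running time $2^{o(1/\varepsilon)}\operatorname{poly}(N)$ is $2^{o(n)}$, which contradicts Gap-ETH. ∎

### Proof of Proposition 3

Zero inputs, with the diagonal segment as the forecast set of agents $0,\dots,r$, are feasible in (L) at cost $0$. By Theorem 1(i), $V^a_{\mathrm U}=V_{\mathrm U}=0$ as well.

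For $k\le r$, the set $\mathcal D_k$ is the box of radius $2$ in the signal coordinates, and $\mathcal D_{r+1}=\{0\}$. Let every agent $k\ge1$ steer its signal to zero. Let agent $0$ announce the box of radius $1+2\sigma$, and let agents $1,\dots,r$ announce the box of radius $2\sigma$. This solution has margin $\sigma$. Agent $1$ pays $1+2\sigma$, and each of the next $r$ agents pays $2\sigma$. So $V^\circ=1+2\sigma(r+1)$, and Theorem 3(iii) gives $V_r\le V_r^a\le1$.

Conversely, take a feasible solution of $(\mathrm R_r)$ in which agent $k$ has worst-case cost $c_k$. For $k\le r$, let $X_k\subset\mathbb R^2$ be the signal part of $\bigcup_{\omega_k}(Z_k(\omega_k)+Y_k\mathcal S_k)$. Let $a_k$ be the smaller of its two coordinate half-widths. Then $a_0\ge1$. For $1\le k\le r$, every point of $X_{k-1}$ is within distance $c_k$ of $X_k$, so $a_k\ge a_{k-1}-c_k$.

The walk from agent $0$ to agent $r$ has length $r$, so $Z_r$ is constant and $X_r$ is a box. Hence $c_{r+1}=\sup_{\zeta\in X_r}\frac12|\zeta^{(1)}-\zeta^{(2)}|\ge a_r$. Adding these inequalities gives $\sum_kc_k\ge1$. ∎
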